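\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Certifying Representative Scenarios for Robust Combinatorial
Optimization by a Sign Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A min-max combinatorial problem with $N$ cost scenarios can be approximated by
optimizing for one representative scenario. Goerigk obtains such a scenario
from a linear program with a constraint for each scenario and each set of $k$
items, where every feasible solution has at least $k$ items. He shows that the
optimal value $t^*$ certifies an approximation ratio of $1/t^*\le N$. His
proof passes from sets of size $k$ to whole solutions by double counting.

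We prove the same theorem without this step. The slack vector of a scenario
has fewer than $k$ negative entries, so one constraint accounts for all of
them. As a separate addition, we sharpen the bound to
$1/t^*\le\min\{N,n-k+1\}$ for problems with $n$ items, and show that equality
can hold for all $N$, $n$ and $k$.
\end{abstract}

\textbf{Keywords: } min-max optimization; representative scenarios;
approximation guarantees

\section{Introduction}

Let a non-empty set $\X\subseteq\{0,1\}^n$ describe the feasible choices from
the items $[n]=\{1,\ldots,n\}$, and let $\cU=\{\pmb{c}^1,\ldots,\pmb{c}^N\}$ be
a set of non-negative cost vectors, called scenarios. We look for a solution
whose largest cost is as small as possible:
\[ OPT=\min_{\pmb{x}\in\X}\max_{i\in[N]}\pmb{c}^i\pmb{x}.
\tag{\textsc{MinMax}} \]
Overviews of this problem are given in \cite{ABV09,KZ16}.

Since \textsc{MinMax} is NP-hard for most classical choices of $\X$, it is
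common to replace $\cU$ by one vector $\pmb{c}$ and to return an arbitrary
minimizer $\pmb{x}(\pmb{c})$ of $\pmb{c}\pmb{x}$ over $\X$. The standard
candidates are the midpoint $\hat{\pmb{c}}=\frac1N\sum_{i\in[N]}\pmb{c}^i$ and
the element-wise worst case $\overline{\pmb{c}}$, where
$\overline{c}_j=\max_{i\in[N]}c^i_j$. We recall their guarantee from
\cite{ABV09} for comparison.

\begin{theorem}\label{th:known}
Each of $\pmb{x}(\hat{\pmb{c}})$ and $\pmb{x}(\overline{\pmb{c}})$ costs at
most $N\cdot OPT$ in every scenario.
\end{theorem}

Goerigk \cite{G18} proposed to let a linear program (LP) choose $\pmb{c}$; see
also the subsequent article by Goerigk and Hughes \cite{GH19}. Our comparisons
and theorem numbers refer to \cite{G18}. The LP depends on a lower bound $k$ on
the number of items in a solution. The main result \cite[Theorem~7]{G18} states
that its value gives a guarantee for the instance at hand, which is never worse
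than $N$. It is derived from an auxiliary optimization problem and three
lemmas. The central one, Lemma~5, adds up the constraints for all $k$-subsets
of a solution and cancels the number of times each item has been counted.

Later work has carried the approach over to several representative scenarios
\cite{GK22,FGK24} and to budgeted uncertainty sets \cite{FGZ26}. The shortest
proof we know from this literature is the chain of inequalities in
\cite[Section~2]{GK22}. It assumes that a multiple of $\pmb{c}$ dominates each
scenario in every component, which is the case $k=1$. Weaker forms of
domination that depend on $\X$ are studied in \cite{FGK24} by means of dual
cones.

In Section~\ref{sec:main} we prove Goerigk's theorem for every $k$, using one
LP constraint per scenario and no auxiliary results. The point is that
component-wise domination can fail for at most $k-1$ items. The underlying fact
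about real numbers is elementary folklore, and we claim only its use here. The
comparison with the midpoint and the closing chain of inequalities are those of
\cite{ABV09,G18}. Section~\ref{sec:wc}, on which the main proof does not
depend, covers the second guarantee of \cite{G18} and adds a tight bound on the
LP value that we have not seen stated before.

\section{Scenario construction and the sign argument}\label{sec:main}

Let $\pmb{x}^*$ denote an optimal solution of \textsc{MinMax}. Fix an integer
$k\ge1$ such that every $\pmb{x}\in\X$ contains at least $k$ items. The LP of
\cite{G18}, in the variables $t$, $\pmb{c}$ and $\pmb{\lambda}$, reads
\begin{align}
\max\ & t \label{lp0}\\
\text{s.t. } & t\sum_{j\in S}c^i_j\le\sum_{j\in S}c_j
  && \forall i\in[N],\ S\subseteq[n]:|S|=k \label{lp1}\\
& \pmb{c}=\sum_{l\in[N]}\lambda_l\pmb{c}^l,\quad
  \sum_{l\in[N]}\lambda_l=1,\quad \pmb{\lambda}\ge\pmb{0}. \label{lp2}
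\end{align}

\begin{theorem}[{\cite[Theorem~7]{G18}}]\label{th:main}
If $(t^*,\pmb{c}^*)$ is optimal for (\ref{lp0}--\ref{lp2}), then
$0<1/t^*\le N$, and $\pmb{x}(\pmb{c}^*)$ costs at most $OPT/t^*$ in every
scenario.
\end{theorem}

\begin{proof}
Costs are non-negative, so $\pmb{c}^i/N\le\hat{\pmb{c}}$ for all $i$. Thus
$(1/N,\hat{\pmb{c}})$ is feasible and $t^*\ge1/N$.

Put $\pmb{x}=\pmb{x}(\pmb{c}^*)$, fix $i\in[N]$, and let
$\pmb{d}=\pmb{c}^*-t^*\pmb{c}^i$. By \eqref{lp1}, any $k$ entries of $\pmb{d}$
have a non-negative sum, so fewer than $k$ entries are negative. Choose a set
$S$ of $k$ items of $\pmb{x}$ that includes all its items $j$ with $d_j<0$.
Then $\pmb{d}\pmb{x}\ge\sum_{j\in S}d_j\ge0$. Together with the minimality of
$\pmb{x}$ and with \eqref{lp2}, this gives
\[ t^*\pmb{c}^i\pmb{x}\ \le\ \pmb{c}^*\pmb{x}\ \le\ \pmb{c}^*\pmb{x}^*
\ =\ \sum_{l\in[N]}\lambda_l\pmb{c}^l\pmb{x}^*\ \le\ OPT. \qedhere \]
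\end{proof}

The second paragraph does not use that $(t^*,\pmb{c}^*)$ is optimal. Hence
every feasible pair $(t,\pmb{c})$ with $t>0$ certifies the ratio $1/t$. The
display also contains the a-posteriori lower bound
$\pmb{c}^*\pmb{x}(\pmb{c}^*)\le OPT$ of \cite{G18}.

The two proofs differ in how they reach $\pmb{d}\pmb{x}\ge0$. For a solution
with $p$ items, the original proof forms the family of its $\binom{p}{k}$
subsets of size $k$, observes that all items lie in equally many of them, sums
the corresponding constraints, and divides by the multiplicity. The proof above
takes one of these constraints and adds non-negative terms to it. It also shows
what is gained by increasing $k$: the LP may exempt up to $k-1$ items per
scenario from the inequality $tc^i_j\le c_j$, and never more.

\begin{example}
Take the scenarios $\pmb{c}^1=(5,5,3,3)$, $\pmb{c}^2=(3,8,9,7)$ and
$\pmb{c}^3=(3,2,1,6)$ of \cite[Example~8]{G18}. For $k=2$, the LP is solved by
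$t^*=1$ and $\pmb{c}^*=\pmb{c}^2$. Suppose that three items must be selected,
so that $\pmb{x}(\pmb{c}^*)$ consists of items 1, 2 and 4.

For the first scenario we get $\pmb{d}=(-2,3,6,4)$, and component-wise
domination fails at item~1. The constraint for $S=\{1,2\}$ absorbs this entry,
and the remaining item can only help:
$\pmb{d}\pmb{x}=(-2+3)+4\ge-2+3\ge0$.
\end{example}

\section{On element-wise worst cases and the problem dimension}\label{sec:wc}

We turn to guarantees that do not grow with $N$. Goerigk gives one for
$\overline{\pmb{c}}$ in terms of the largest solution size
$q=\max_{\pmb{x}\in\X}\sum_{j\in[n]}x_j$. We include it for completeness, with
a condensed form of his argument.

\begin{theorem}[{\cite[Theorem~10]{G18}}]\label{th:wc}
The solution $\overline{\pmb{x}}=\pmb{x}(\overline{\pmb{c}})$ costs at most
$q\cdot OPT$ in every scenario.
\end{theorem}

\begin{proof}
No item of $\pmb{x}^*$ costs more than $OPT$ in any scenario, and $\pmb{x}^*$
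has at most $q$ items. Therefore
$\pmb{c}^i\overline{\pmb{x}}\le\overline{\pmb{c}}\,\overline{\pmb{x}}
\le\overline{\pmb{c}}\pmb{x}^*\le q\cdot OPT$ for all $i\in[N]$.
\end{proof}

The guarantee of the LP is limited by the dimension as well. To see this, we
take the element-wise worst case over a well-chosen subset of the scenarios and
apply an exchange argument of the kind familiar from local search.

\begin{theorem}\label{th:dim}
If $t^*$ is the optimal value of (\ref{lp0}--\ref{lp2}), then
$1/t^*\le\min\{N,n-k+1\}$. For all $N\ge1$ and $n\ge k\ge1$, there is a set
$\cU$ for which equality holds.
\end{theorem}

\begin{proof}
Let $m=\min\{N,n-k+1\}$. For the inequality, Theorem~\ref{th:main} allows us to
assume that $m=n-k+1$. For $I\subseteq[N]$ with $|I|=m$, write
$w^I_j=\max_{l\in I}c^l_j$, and choose $I$ so that $\sum_{j\in[n]}w^I_j$ is as
large as possible. We claim that
\begin{equation}\label{eq:swap}
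\sum_{j\in S}c^i_j\le\sum_{j\in S}w^I_j
\qquad\forall i\in[N],\ S\subseteq[n]:|S|=k.
\end{equation}
This is clear for $i\in I$, so let $i\notin I$. For each of the $m-1$ items
$j\notin S$, mark one index in $I$ at which the maximum $w^I_j$ is attained.
Some index remains unmarked, and we replace it by $i$ to obtain a set $J$ of
size $m$. Then
\[ \sum_{j\in S}c^i_j+\sum_{j\notin S}w^I_j\ \le\ \sum_{j\in[n]}w^J_j
\ \le\ \sum_{j\in[n]}w^I_j, \]
which proves \eqref{eq:swap}. As $w^I_j\le\sum_{l\in I}c^l_j$, the pair $t=1/m$,
$\pmb{c}=\frac1m\sum_{l\in I}\pmb{c}^l$ is feasible, and so $t^*\ge1/m$.

For equality, with either value of $m$, let $\pmb{c}^i$ be the $i$th unit
vector for $i\le m$, and let $\pmb{c}^i=\pmb{c}^1/i$ for $m<i\le N$. Any
$\pmb{c}$ satisfying \eqref{lp2} vanishes outside $[m]$, and its entries sum to
at most $1$. Thus $c_j\le1/m$ for some $j\in[m]$. Since $n-m\ge k-1$, we can
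form a set $S$ from $j$ and $k-1$ items outside $[m]$. Constraint~\eqref{lp1}
for this set and $i=j$ gives $t\le c_j\le1/m$.
\end{proof}

The equality concerns the guarantee $1/t^*$. On a given instance, the solution
$\pmb{x}(\pmb{c}^*)$ may perform better than this guarantee.

\section{Conclusion}

The approximation guarantee of Goerigk's representative scenario follows from
the observation that a vector whose sums of $k$ entries are all non-negative
has fewer than $k$ negative entries. The original proof was already short. The
sign argument removes its one counting step, so that general $k$ needs only the
choice of a single set beyond the proof for $k=1$. An independent exchange
argument shows that the largest possible value of $1/t^*$ is exactly
$\min\{N,n-k+1\}$. As the method itself is unchanged, we refer to \cite{G18}
for its numerical performance.

\end{document}
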